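\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator{\diag}{diag}
\newcommand{\sts}{\mathrm{STS}_q}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zq}{z_{\mathrm{query}}}

\title{One Residual Inequality Shows That\\ Transformers Learn Sparse Token Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wang, Wei, Hsu and Lee (2024) says that gradient descent trains a one-layer transformer of width $O(d+q\log T)$ to average $q$ queried tokens out of $T$. We give a short proof. Symmetry turns the loss into a sum of two squares, and a linear recursive inequality for one of the residuals controls the trajectory. The proof allows a step size that does not shrink with $T$, and it removes one term from the original time bound. The original argument uses a separation property of the positional encoding that does not follow from restricted isometry. We prove the theorem in full under that property. We also prove it from restricted isometry alone: at every accuracy if $q\le 81$, and down to an accuracy exponentially small in the encoding dimension for every $q$. An example shows that some such restriction is necessary.
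\end{abstract}

\section{Introduction}

Self-attention \cite{vaswani} lets a network decide, separately for each input, which positions to read. Sanford, Hsu and Telgarsky \cite{sht} isolated this ability in a task whose input names $q$ of its $T$ tokens and whose output is their average. They showed that attention represents this function with width logarithmic in $T$, whereas a fully-connected network needs width linear in $T$.

Wang, Wei, Hsu and Lee \cite{wwhl} addressed the corresponding optimization problem. Their main theorem \cite[Theorem 2, restated as Theorem 8]{wwhl} is that gradient descent (GD), started at zero and run on the attention and value matrices together, finds such a narrow transformer. Their proof computes the gradients block by block to reduce GD to two scalars. The value scalar is not monotone, so they confine it below a moving barrier. Showing that discrete steps respect this barrier takes many pages of estimates on rational functions. This leads us to ask:
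\begin{center}
\emph{Q: Is there a quantity whose evolution makes the convergence of joint training evident?}
\end{center}
There is. In suitable coordinates the loss is a sum of two squared residuals. The attention update is proportional to one of them, and that residual satisfies a linear recursive inequality. The inequality gives both the stability of GD and its rate.

\subsection{Our contributions}

\textbf{A short proof.} We prove convergence from three elementary lemmas. The complete argument is Appendix~\ref{app:main}. It computes no matrix gradient and uses no result of \cite{wwhl}.

\textbf{Larger steps and a smaller time bound.} The bound in \cite{wwhl} is $\tilde O\big(T^{(2-2\delta)/(1-3\delta)}/\eta+T^2d/(\eta\epsilon)\big)$ steps, for $\eta\le d_e^2/(40d^2T)$. We remove the first term and allow every $\eta\le d_e/(d_e+11d)$.

\textbf{A repair of the encoding hypothesis.} The proof in \cite{wwhl} relies on a separation property that is attributed there to restricted isometry, but does not follow from it. Our proof needs only a weaker, probabilistic margin condition. It therefore covers both the separated encodings and the model as literally defined, apart from an exception for large $q$ and very small $\epsilon$. We show that this exception cannot be dropped (Section~\ref{sec:original}).

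\subsection{Related works}

\textbf{Training dynamics of transformers.} The closest work is \cite{wwhl}, and we know of no other proof of its theorem. From it we take the model, the invariant plane, and the plan of showing that the attention scalar gains a fixed amount per step until it reaches logarithmic size. Its staged analysis follows Huang, Cheng and Liang \cite{huang}. Zhang, Zhao, Gu and Cao \cite{zhang} prove a tight $\Theta(1/t)$ rate for a class of teacher models that includes a variant of this task. There the selected set is fixed and the encodings are orthogonal of dimension $T$, so the result does not give logarithmic width. Our lower bound on the derivative of the softmax is of the kind used by Mei et al.\ \cite{mei} for policy gradients.

\textbf{Symmetry.} The gradient of a function invariant under a group of isometries is tangent to the fixed set of the group. This is classical \cite{palais}. It has recently been used to reduce transformer dynamics by Musat et al.\ \cite{musat} and by Ma and Sojoudi \cite{ma}. The sign flips and permutations to which we apply it already appear in the entrywise calculations of \cite{wwhl}.

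\textbf{Positional encoding.} The resampled encodings in \cite{wwhl} follow Shen et al.\ \cite{shen}. Encoding a query by a dual certificate is due to \cite{sht}, building on Cand\`es and Tao \cite{ct}. Our tail bound for the least-squares certificate is a standard argument from nonuniform sparse recovery; see \cite{ar,fr}.

\subsection{Outline of this paper}

Section~\ref{sec:settings} defines the model. Section~\ref{sec:main} states the results and explains the argument. Appendices~\ref{app:main} and~\ref{app:original} contain the proofs.

\section{Settings}\label{sec:settings}

\textbf{Notations:} We write $[T]=\{1,\dots,T\}$, and $\one_n$ for the all-ones vector in $\RR^n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbol $\tilde O$ suppresses logarithms of $T$, $d$ and $1/\epsilon$. Throughout,
\[
2\le q<T/4,\qquad 0<\delta<1/10,\qquad \rho:=q/T<1/4 .
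\]

\subsection{The task $\sts$}

The tokens $X=[x_1,\dots,x_T]\in\RR^{d\times T}$ have independent standard Gaussian entries. The query $y$ is an independent uniform $q$-subset of $[T]$, with indicator vector $Y\in\{0,1\}^T$. The target is $\sts(X,y)=XY/q$.

\subsection{Positional encodings}

An encoding is a matrix $E=[e_1,\dots,e_T]\in\{\pm d_e^{-1/2}\}^{d_e\times T}$. It has the \emph{$(q,\delta)$-restricted isometry and orthogonality property} (RIP) if
\[
\big|\|Ev\|^2-\|v\|^2\big|\le\delta\|v\|^2,\qquad |\langle Ev,Ev'\rangle|\le\delta\|v\|\|v'\|
\]
whenever $v$ is $q$-sparse, $v'$ is $2q$-sparse, and their supports are disjoint. Let $E_y$ consist of the columns indexed by $y$. The query is encoded as
\[
e_y=E_y(E_y^\top E_y)^{-1}\one_q ,
\]
so that $\langle e_i,e_y\rangle=1$ for $i\in y$. RIP gives $\|(E_y^\top E_y)^{-1}\one_q\|\le\sqrt q/(1-\delta)$, and hence
\begin{equation}\label{eq:rip}
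|\langle e_i,e_y\rangle|\le\frac{\delta\sqrt q}{1-\delta}\qquad(i\notin y).
\end{equation}

\begin{definition}[Admissible law]
A distribution on RIP encodings is \emph{admissible} if it is invariant under permuting columns, permuting rows, and changing the signs of rows. The \emph{RIP law} is the uniform distribution on all RIP encodings.
\end{definition}

The RIP law is the one used in \cite{wwhl}. It is admissible, since all three operations preserve RIP.

\subsection{One-layer transformer with stochastic positional encoding}

Fix an admissible law and any vector $x_{\mathrm{query}}\in\RR^d$. The parameters are $\theta=(W,V)$, with $W\in\RR^{(d+d_e)\times(d+d_e)}$ and $V\in\RR^{d\times(d+d_e)}$. The model is
\[
f_\theta(X,y)=\EE_E\big[VZ\sm(Z^\top W\zq)\big],\qquad
Z=\begin{bmatrix}X\\E\end{bmatrix},\quad
\zq=\begin{bmatrix}x_{\mathrm{query}}\\e_y\end{bmatrix}.
\]

\textbf{Training algorithm:} All entries of $W$ and $V$ are trained with one step size $\eta>0$:
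\[
\cL(\theta)=\tfrac12\EE_{X,y}\|\sts(X,y)-f_\theta(X,y)\|^2,\qquad
\theta(t+1)=\theta(t)-\eta\nabla\cL(\theta(t)),\qquad\theta(0)=0 .
\]

\section{Main results}\label{sec:main}

\subsection{Convergence of joint training}\label{sec:convergence}

\begin{theorem}[Joint training]\label{thm:main}
Let $0<\epsilon\le d/4$ and $\xi=\frac14\sqrt{\epsilon/d}$. Suppose that $E$ has an admissible law and that, for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:margin}
\Pr_E\Big[\max_{i\notin y}\langle e_i,e_y\rangle>1-\gamma\Big]\le\frac{\gamma\xi}{T}.
\end{equation}
If $\eta\le d_e/(d_e+11d)$, then $\cL(\theta(t))\le\epsilon$ for every $t\ge65N$, where
\[
N=\frac{(d_e+11d)\,T^2}{\gamma^2\eta\epsilon}\log\frac T\xi .
\]
\end{theorem}

The probability in \eqref{eq:margin} does not depend on $y$. For the encodings analyzed in \cite{wwhl}, it is zero with $\gamma=7/8$.

Here is the idea. By symmetry, GD stays in the plane $W=C\diag(0,I_{d_e})$, $V=\alpha[I_d\ \ 0]$. There the mean attention vector lies on the line through the uniform vector $\one_T/T$ and the target $Y/q$. Let $r=r(C)$ be its coordinate on this line, with $r=0$ at the first point and $r=1$ at the second. Pythagoras' theorem gives
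\[
\cL=\frac d{2q}\big[(1-\rho)R^2+\rho(1-\alpha)^2\big],\qquad R=1-\alpha r .
\]
The update of $C$ is proportional to $R$. The danger is that $\alpha$ grows past $1$ to compensate for imperfect attention, drives $R$ to zero, and stalls training. This is excluded by the inequality
\[
R(t+1)\ge(1-\eta M)R(t)+\frac\eta T\big(1-r(C(t))\big),\qquad M=1+\frac{11d}{d_e}.
\]
As long as $1-r\ge\xi$, it keeps $R$ at least $\xi/(MT)$, so $C$ grows at a linear rate. It also keeps $R\ge0$ forever. This says that $\alpha\le1/r$, so the overshoot of $\alpha$ disappears as $r$ approaches $1$.

The factor $R$ is visible in the update rule of \cite{wwhl}, and the barrier there amounts to a lower bound on it. The simplification comes from writing the recursion for $R$ itself, so that no moving threshold has to be followed.

\subsection{The theorem of Wang, Wei, Hsu and Lee}\label{sec:original}

The analysis in \cite{wwhl} takes every encoding to satisfy
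\begin{equation}\label{eq:sep}
|\langle e_i,e_y\rangle|\le\frac\delta{1-2\delta}\qquad\text{for all $y$ and all $i\notin y$.}
\end{equation}
Lemma 4 of \cite{wwhl} presents this as a consequence of RIP. The result behind that lemma \cite{ct,sht} provides \emph{some} vector with this property, but it need not be the least-squares vector $e_y$. We therefore state the theorem both with and without \eqref{eq:sep}. Below, $c_0\ge1$ is the absolute constant from Appendix~\ref{app:background} that guarantees RIP for random sign matrices.

\begin{corollary}[Main theorem of \cite{wwhl}]\label{cor:original}
Let $q$ and $\delta$ be constants, let $d_e=\Theta(q\log T/\delta^2)$, and let $T$ be sufficiently large. Let $\eta\le\frac{d_e^2}{40d^2T}$ and $0<\epsilon<\frac{dT}{100(T-q)q}$. Then
\[
\cL(\theta(t))\le\epsilon\qquad\text{for all }t\ge\tilde O\Big(\frac{T^2d}{\eta\epsilon}\Big)
\]
in each of the following cases.
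\begin{enumerate}
\item[(a)] The law is admissible and its encodings satisfy \eqref{eq:sep}.
\item[(b)] The law is the RIP law and $\delta(1+\sqrt q)<1$. This inequality always holds if $q\le81$.
\item[(c)] The law is the RIP law, $d_e\ge c_0q\log T/\delta^2$, and $\epsilon\ge d\exp(-d_e/(9q))$.
\end{enumerate}
\end{corollary}

Case (a) is the whole setting of the original proof, for every $q$ and $\epsilon$. Cases (b) and (c) do not assume \eqref{eq:sep}. Case (c) reaches any prescribed inverse-polynomial value of $\epsilon/d$ once the constant in $d_e$ is large enough. Some lower limit on $\epsilon$ is needed there.

\begin{proposition}[RIP alone can leave an error floor]\label{prop:floor}
Let $q=900$, $\delta=1/11$, $T>4q$ and $d_e\ge10^5q^2\log T$. Then some RIP encoding violates \eqref{eq:sep}. Moreover, under the RIP law, $\inf_t\cL(\theta(t))>0$ for every step size.
\end{proposition}

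\section{Conclusion}

Joint training on sparse token selection is governed by a single residual. A linear recursion for it proves convergence, with steps that do not shrink with the sequence length. We have not tried to optimize the factor $T^2$. What is the true dependence on $T$? Does a similar recursion hold for a fixed encoding or a finite sample, where the symmetry is only approximate?

\appendix

\section{Background and preliminaries}\label{app:background}

Two standard facts are used, and only for Corollary~\ref{cor:original}(c) and Proposition~\ref{prop:floor}.

\textbf{Hoeffding's inequality} \cite{hoeffding}. If the $\zeta_k$ are independent and $|\zeta_k|\le a_k$, then for $s>0$,
\[
\Pr\Big[\sum_k(\zeta_k-\EE\zeta_k)\ge s\Big]\le\exp\Big(-\frac{s^2}{2\sum_ka_k^2}\Big).
\]

\textbf{Random sign matrices} \cite[Theorem 9.2, with sparsity $3q$]{fr}. There is an absolute constant $c_0\ge1$ such that, if $d_e\ge c_0q\log T/\delta^2$, a uniformly random encoding satisfies
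\begin{equation}\label{eq:3q}
\|E_J^\top E_J-I\|\le\delta\qquad\text{for all $J\subseteq[T]$ with $|J|\le3q$}
\end{equation}
with probability at least $1/2$. Property \eqref{eq:3q} implies RIP, by taking $J$ to be the union of the two supports.

\section{Limitation and discussion}

We treat the main convergence theorem of \cite{wwhl}. The one-hot warm-up, the lower bound for fully-connected networks and the length generalization corollary are separate statements, which we do not revisit.

Theorem~\ref{thm:main} is non-asymptotic. Corollary~\ref{cor:original} takes $T$ large only to ensure $d_e\le4d\sqrt T$. The original proof also takes $q,\delta$ constant and $T\gg d_e$. Some such condition is necessary, because for small $T$ the range $\eta\le d_e^2/(40d^2T)$ can include $\eta\ge T^2$. For such a step, \eqref{eq:gd} below gives $\alpha(1)=\eta/T\ge T$, and then
\[
|\alpha(t+1)|\ge(\eta/T-1)|\alpha(t)|-\eta/2\ge2|\alpha(t)|\qquad(t\ge1),
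\]
so the loss diverges.

\section{Proof details in Section~\ref{sec:convergence}}\label{app:main}

\subsection{GD dynamics}

For $C\in\RR$, let $S=\sm(CE^\top e_y)$. Define the attention mass on $y$, its mean, and the normalized mean by
\[
P(C)=\sum_{i\in y}S_i,\qquad p(C)=\EE_EP(C),\qquad r(C)=\frac{p(C)-\rho}{1-\rho}.
\]
By invariance under column permutations, $p$ does not depend on $y$. Note that $0<p<1$ and $p(0)=\rho$. A superscript $+$ denotes the next iterate.

\begin{lemma}[Reduction to two squares]\label{lem:plane}
For every admissible law and every step size, the iterates have the form $W=C\diag(0,I_{d_e})$, $V=\alpha[I_d\ \ 0]$. On this plane, with $R=1-\alpha r(C)$,
\begin{gather}
\cL=\frac d{2q}\big[(1-\rho)R^2+\rho(1-\alpha)^2\big],\label{eq:loss}\\
\alpha^+=\alpha+\frac\eta q\big[(1-\rho)\,r(C)R+\rho(1-\alpha)\big],\qquad
C^+=C+\frac{\eta d}{qd_e}\,\alpha\,p'(C)R.\label{eq:gd}
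\end{gather}
\end{lemma}

\begin{proof}
The loss is differentiable, since the $\theta$-derivatives of its integrand are locally bounded by a polynomial in $\|X\|$. For signed permutation matrices $U\in\RR^{d\times d}$ and $Q\in\RR^{d_e\times d_e}$, put
\[
A=\diag(U,Q),\qquad B=\diag(I_d,Q),\qquad\Phi(W,V)=(A^\top WB,\ U^\top VA).
\]
The substitution $(X,E)\mapsto(UX,QE)$ preserves the distribution. It sends $Z$ to $AZ$, $\zq$ to $B\zq$, and the target to $U\,\sts(X,y)$. Hence $f_{\Phi\theta}(X,y)=U^\top f_\theta(UX,y)$ and $\cL\circ\Phi=\cL$. As $\Phi$ is orthogonal, $\nabla\cL(\Phi\theta)=\Phi\nabla\cL(\theta)$. So on the subspace fixed by all the maps $\Phi$, the gradient lies in that subspace, and GD from zero never leaves it.

This subspace is the stated plane. The choices $(U,Q)=(-I,I)$ and $(I,-I)$ force every block to vanish, except the lower right block of $W$ and the left block of $V$. These two blocks are fixed exactly when they commute with all signed permutations, that is, when they are scalar matrices.

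On the plane, $f_\theta=\alpha X\,\EE_ES$. By column symmetry, $\EE_ES$ is constant on $y$ and constant off $y$, with total masses $p$ and $1-p$. Thus $\EE_ES=\one_T/T+r\,(Y/q-\one_T/T)$, and
\[
\frac Yq-\alpha\,\EE_ES=R\Big(\frac Yq-\frac{\one_T}T\Big)+(1-\alpha)\frac{\one_T}T .
\]
The vectors $Y/q-\one_T/T$ and $\one_T/T$ are orthogonal, with squared norms $(1-\rho)/q$ and $\rho/q$. Since $\EE\|Xv\|^2=d\|v\|^2$, this proves \eqref{eq:loss}. The $\alpha$ and $C$ directions are orthogonal, with squared Frobenius norms $d$ and $d_e$. Therefore $\alpha^+=\alpha-(\eta/d)\partial_\alpha\cL$ and $C^+=C-(\eta/d_e)\partial_C\cL$, which is \eqref{eq:gd}.
\end{proof}

For the rest of this appendix, assume the hypotheses of Theorem~\ref{thm:main}. In particular $\xi\le1/8$, and $\eta M\le1$ for $M=1+11d/d_e$.

\begin{lemma}[The attention curve]\label{lem:curve}
We have $|p'|\le\sqrt q\,\min(p,1-p)$ on $\RR$. There is a number $C_*$ with $q^{-1/2}<C_*\le\gamma^{-1}\log(T/\xi)$ such that
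\begin{enumerate}
\item[(i)] on $[0,C_*]$, we have $1-r\ge\xi$ and $p'\ge\gamma\rho\xi/2$;
\item[(ii)] on $[C_*-q^{-1/2},\infty)$, we have $1-r\le4\xi$.
\end{enumerate}
In particular, $0\le r\le1$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
For $i\notin y$ let $g_i=1-\langle e_i,e_y\rangle$. By \eqref{eq:rip}, $|g_i|\le1+\sqrt q/9\le\sqrt q$. We have
\[
P=\frac q{q+\sum_{i\notin y}\exp(-Cg_i)},\qquad P'=P\sum_{i\notin y}g_iS_i .
\]
So $|P'|\le\sqrt q\,P(1-P)$, and taking expectations gives the first claim.

Let $C\ge0$. If every $g_i\ge\gamma$, then $P\ge\rho$, so $P'\ge\gamma\rho(1-P)$; also $1-P\le(T/q)e^{-\gamma C}$. Otherwise we still have $P'-\gamma\rho(1-P)\ge-\sqrt q/4-1/4\ge-q/2$. Averaging and using \eqref{eq:margin},
\[
p'\ge\gamma\rho\,(1-p-\xi/2),\qquad 1-p\le(T/2)e^{-\gamma C}+\xi/2 .
\]
Let $C_*$ be the first $C\ge0$ with $1-p=\xi$. The second inequality shows that it exists and is at most $\gamma^{-1}\log(T/\xi)$. The first gives (i), as $1-r\ge1-p$. It also shows that $p'>0$ wherever $1-p\ge\xi$, so $1-p\le\xi$ on $[C_*,\infty)$.

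Since $\log(1-p)$ is $\sqrt q$-Lipschitz, $1-p\le3\xi$ on $[C_*-q^{-1/2},\infty)$. This gives (ii), as $1-r\le\frac43(1-p)$. It also gives $C_*>q^{-1/2}$, as $1-p(0)>3/4>3\xi$.
\end{proof}

\subsection{Joint training}

\begin{lemma}[The residual inequality]\label{lem:step}
Every iterate satisfies $C\ge0$, $0\le\alpha\le1/\rho$ and $R\ge0$. Every step satisfies $|C^+-C|\le q^{-1/2}$ and
\begin{align}
1-\alpha^+&\le(1-\eta/T)(1-\alpha),\label{eq:alpha}\\
R^+&\ge(1-\eta M)R+(\eta/T)\big(1-r(C)\big).\label{eq:key}
\end{align}
\end{lemma}

\begin{proof}
The three invariants hold at $t=0$. Assume that they hold now, and write $p=p(C)$ and $r=r(C)$. Then $r,R\in[0,1]$.

\emph{Value update.} By \eqref{eq:gd}, $\alpha^+-(1-\eta/T)\alpha$ lies between $\eta/T$ and $\eta/q$. This gives \eqref{eq:alpha} and $0\le\alpha^+\le1/\rho$. Using $r(1-\alpha)=R-(1-r)$, we also get
\begin{equation}\label{eq:half}
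1-\alpha^+r=\Big(1-\frac\eta q\big[(1-\rho)r^2+\rho\big]\Big)R+\frac\eta T(1-r)
\ge(1-\eta)R+\frac\eta T(1-r)\ge0 .
\end{equation}

\emph{Attention update.} The four numbers $\alpha\rho$, $\alpha r$, $\alpha^+\rho$, $\alpha^+r$ are at most $1$, and $p\le\rho+r$. Hence $\alpha p\le2$ and $\alpha^+p\le2$. By \eqref{eq:gd} and $|p'|\le\sqrt q\,p$,
\[
h:=\sqrt q\,|C^+-C|\le\frac{2\eta d}{d_e}R\le1 .
\]
Since $\log p$ is $\sqrt q$-Lipschitz, $p(C^+)-p\le(e^h-1)p\le2hp$. Therefore
\[
\alpha^+\big(r(C^+)-r\big)\le\frac{2h\,\alpha^+p}{1-\rho}\le\frac{16}3h\le\frac{11\eta d}{d_e}R .
\]
Subtracting this from \eqref{eq:half} gives \eqref{eq:key}, and so $R^+\ge0$.

Finally, if $C\le C_*$ then $p'(C)>0$, so $C^+\ge C\ge0$. If $C>C_*$ then $C^+>C_*-q^{-1/2}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:alpha}, $\alpha(t)\ge1-e^{-\eta t/T}\ge1-\xi$ for all $t\ge t_0:=\lceil(T/\eta)\log(1/\xi)\rceil$.

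Let $\tau\le\infty$ be the first time at which $C(t)>C_*$. Before time $\tau$ we have $1-r\ge\xi$. Starting from $R(0)=1$, inequality \eqref{eq:key} then gives $R(t)\ge\xi/(MT)$ for all $t<\tau$, by induction. For $t_0\le t<\tau$, \eqref{eq:gd} and Lemma~\ref{lem:curve}(i) now yield
\[
C(t+1)-C(t)\ge\frac{\eta d}{qd_e}\cdot\frac12\cdot\frac{\gamma\rho\xi}2\cdot\frac\xi{MT}
=\frac{\gamma\eta\epsilon}{64(d_e+11d)T^2}.
\]
Since $C(t_0)\ge0$ and $C_*\le\gamma^{-1}\log(T/\xi)$, it follows that $\tau\le t_0+1+64N$. Also $N\ge44(T^2/\eta)\log(T/\xi)\ge t_0+1$. So $\max(t_0,\tau)\le65N$.

The scalar $C$ can decrease only when it exceeds $C_*$, and then by at most $q^{-1/2}$. Hence $C(t)\ge C_*-q^{-1/2}$ for all $t\ge\tau$, and Lemma~\ref{lem:curve}(ii) gives $r\ge1-4\xi$. For $t\ge65N$, using $R\ge0$, we conclude that
\[
1-\xi\le\alpha\le1/r\le1+8\xi,\qquad 0\le R\le1-(1-\xi)(1-4\xi)\le5\xi .
\]
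By \eqref{eq:loss}, $\cL\le\frac d{2q}(8\xi)^2\le16d\xi^2=\epsilon$.
\end{proof}

\section{Proof details in Section~\ref{sec:original}}\label{app:original}

\subsection{Checking the hypotheses}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
The range of $\epsilon$ lies in $(0,d/4]$. For large $T$ we have $d_e\le4d\sqrt T$, so
\[
\eta\,\frac{d_e+11d}{d_e}\le\frac{d_e^2+11dd_e}{40d^2T}\le\frac{16T+44\sqrt T}{40T}\le1 .
\]
As $d_e=O(\log T)$, Theorem~\ref{thm:main} gives the stated time once \eqref{eq:margin} holds with a constant $\gamma$.

In case (a), the probability in \eqref{eq:margin} is zero for $\gamma=7/8$. In case (b), it is zero for $\gamma=1-\delta\sqrt q/(1-\delta)>0$, by \eqref{eq:rip}.

In case (c), take $\gamma=1/2$ and put $u=\exp(-d_e/(9q))$. Then $u\le T^{-11}$, since $d_e\ge100q\log T$. First let $E$ be a uniformly random encoding, and condition on any value of $E_y$ with $E_y^\top E_y\succeq(1-\delta)I$, as RIP requires. Then $\|e_y\|^2=\one_q^\top(E_y^\top E_y)^{-1}\one_q\le10q/9$. For $i\notin y$, the column $e_i$ is independent of $E_y$, so Hoeffding's inequality gives
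\[
\Pr\big[\langle e_i,e_y\rangle>1/2\ \big|\ E_y\big]\le\exp\Big(-\frac{d_e}{8\|e_y\|^2}\Big)\le u .
\]
Take a union bound over $i$ and divide by $\Pr[\mathrm{RIP}]\ge1/2$. Under the RIP law, the probability in \eqref{eq:margin} is thus at most $2Tu\le\sqrt u/(8T)\le\xi/(2T)$. The last step uses $\epsilon\ge du$.
\end{proof}

\subsection{The error floor}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Let $y=[q]$ and $j=q+1$. Draw the rows of $\sqrt{d_e}\,E$ independently, as follows. All entries except the $j$th are independent uniform signs. The $j$th is the majority of three distinct entries chosen uniformly from $y$. A majority of three signs has correlation $1/2$ with each of them. So $\Sigma=\EE[E^\top E]$ is the identity plus entries $3/(2q)$ at $(i,j)$ and $(j,i)$ for $i\in y$, and $\|\Sigma-I\|=3/(2\sqrt q)=0.05$.

By Hoeffding's inequality, a given entry of $E^\top E-\Sigma$ exceeds $1/(100q)$ in absolute value with probability at most $2T^{-5}$. Fix an outcome in which no entry does. It satisfies \eqref{eq:3q}, and hence RIP, because $0.05+0.03<1/11$. The entries of $w=E_y^\top e_j$ lie in $[1.49/q,\,1.51/q]$, and $\|(E_y^\top E_y)^{-1}-I\|\le1/99$. Therefore
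\[
\langle e_j,e_y\rangle=w^\top(E_y^\top E_y)^{-1}\one_q\ge1.49-\frac{1.51}{99}>1,
\]
which violates \eqref{eq:sep}.

Negating column $j$ gives a second RIP encoding, with $\langle e_j,e_y\rangle<-1$. For each real $C$, one of these two encodings has $C\langle e_j,e_y\rangle\ge C$, and so has $P(C)\le q/(q+1)$. Both have positive probability under the RIP law. Hence $\sup_{C\in\RR}r(C)<1$. By Lemma~\ref{lem:plane}, a sequence of iterates with loss tending to zero would have $\alpha\to1$ and $\alpha r\to1$, which is impossible.
\end{proof}

\end{document}
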